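\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title[The failure probability of CBO]{The failure probability of\\ consensus-based optimization}
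\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-Based Optimization, McKean--Vlasov equations, concentration inequalities, heavy tails, uniform-in-time mean-field limit.}
\subjclass[2020]{60K35, 60F10, 65C35, 90C26.}

\begin{document}

\begin{abstract}
We determine how likely it is that Consensus-Based Optimization (CBO) with $N$ particles, run for infinite time, misses the point selected by its mean-field limit. In the class of objective functions used in the standard well-posedness theory, the answer is a dichotomy. For coercive objectives, the consensus point stays within $\varepsilon$ of its mean-field counterpart at all times, and the swarm converges, outside an event of probability $Ce^{-cN\varepsilon^2}$. For bounded objectives, the failure probability is exactly of order $N^{1-\kappa}$, where $\kappa$ is an explicit function of the drift, the noise and the dimension. The reason is that one stray particle can tow the whole swarm arbitrarily far. The results concern the unmodified dynamics, with isotropic or anisotropic noise. Anisotropic noise may have any strength, provided that the mean-field consensus point converges.
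\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}\label{sec:intro}
Consensus-Based Optimization (CBO), proposed in \cite{PTTM}, searches for a global minimizer of a function $f\colon\R^d\to\R$ by means of $N$ agents which only evaluate $f$. Their positions are initially independent with law $\rho_0$, and solve
\begin{equation}\label{eq:particles}
\de X^i_t=-\lambda(X^i_t-M_t)\,\de t+S(X^i_t-M_t)\,\de B^i_t,\qquad M_t\coloneqq\cM_\beta\Bigl(\frac1N\sum_{j=1}^N\delta_{X^j_t}\Bigr).
\end{equation}
Here $\lambda,\beta>0$, the $B^i$ are independent $d$-dimensional Brownian motions, and the \emph{consensus point} of a probability measure $\mu$ is
\[
\cM_\beta(\mu)\coloneqq\frac{\int xe^{-\beta f(x)}\,\de\mu(x)}{\int e^{-\beta f(x)}\,\de\mu(x)}.
\]
The noise is either \emph{isotropic} \cite{PTTM}, $S(u)=\sigma|u|I_d$, or \emph{anisotropic} \cite{CJLZ}, $S(u)=\sigma\diag(u)$, with $\sigma>0$.

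Most guarantees for the method \cite{CCTT,FKRa,FKR} are first proved for the McKean--Vlasov equation
\begin{equation}\label{eq:mf}
\de\bX_t=-\lambda(\bX_t-m_t)\,\de t+S(\bX_t-m_t)\,\de B_t,\qquad m_t\coloneqq\cM_\beta(\Law(\bX_t)),
\end{equation}
with $\Law(\bX_0)=\rho_0$. This equation is well posed for objectives in a class $\cO(s,\ell)$ of locally Lipschitz functions which grow like $|x|^\ell$; see \cite{CCTT,GHV} and the proof by truncation of Baldi \cite{Baldi}. The class contains coercive functions ($\ell>0$), such as the Rastrigin benchmark, and bounded ones ($\ell=0$), such as the Ackley benchmark. In the well-posedness theory the two cases differ only in the number of moments required of $\rho_0$.

A mean-field guarantee is useful to the extent that the finite swarm obeys it. One therefore wants to know the probability that \eqref{eq:particles} does not end where \eqref{eq:mf} does. On a bounded time interval, the probabilistic guarantee of \cite{FKR} has an error term of order $1/N$, and the moment bounds of \cite{GHV} make a fixed deviation less likely than any power of $1/N$. On the whole half-line, Gerber, Hoffmann, Kim and Vaes \cite{GHKV} prove a mean-square error of order $1/N$, and hence a failure probability $O(1/N)$. They assume that $f$ is bounded and globally Lipschitz and that $\sigma$ is exponentially small in $\beta(\sup f-\inf f)$, and they leave more general objectives open. Uniform-in-time estimates for modified dynamics are given in \cite{BEZ,CLS,HK}. Exponential concentration is classical for mean-field systems with additive noise \cite{BGV}. For \eqref{eq:particles}, we know of no earlier exponential upper bound on the failure probability, and of no matching upper and lower bounds.

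The present work provides both, and shows that the cases $\ell>0$ and $\ell=0$ behave in entirely different ways. Let $k=d$ for isotropic noise and $k=1$ for anisotropic noise, and set
\begin{equation}\label{eq:kappa}
\kappa\coloneqq\frac{2\lambda}{\sigma^2}+2-k.
\end{equation}
We assume that $\kappa>1$. This is no restriction for anisotropic noise. In both cases it is weaker than the usual condition $2\lambda>k\sigma^2$, which says that $\kappa>2$.

When all particles converge to the same point as $t\to\infty$, we call that point $X^N_\infty$. The event that the swarm follows the mean-field prediction is
\[
\cG_N(\varepsilon)\coloneqq\Bigl\{X^N_\infty\text{ exists and }\sup_{t\ge0}|M_t-m_t|\le\varepsilon\Bigr\}.
\]

\begin{thm}\label{thm:main}
Let $f\in\cO(s,\ell)$ (see Definition~\ref{def:O}), let $\kappa>1$, and let $\rho_0$ have finite moments of all orders and not be a Dirac mass. Assume that
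\begin{equation}\label{eq:H}
x_\infty\coloneqq\lim_{t\to\infty}m_t\quad\text{exists}.
\end{equation}
Set $\pi_N(\varepsilon)\coloneqq\prob(X^N_\infty\text{ exists and }|X^N_\infty-x_\infty|>\varepsilon)$.
\begin{enumerate}
\item[(i)] If $\ell>0$, there are $c,C>0$ such that
\[
\pi_N(\varepsilon)\le\prob(\cG_N(\varepsilon)^c)\le Ce^{-cN\varepsilon^2}\qquad\text{for all }N\ge1,\ \varepsilon\in(0,1].
\]
Conversely, if $0<\varepsilon<\sup_{y\in\supp\rho_0}|y-x_\infty|$, there is $C_\varepsilon$ such that $\pi_N(\varepsilon)\ge e^{-C_\varepsilon N}$ for all large $N$.
\item[(ii)] If $\ell=0$, then for every $\varepsilon>0$, however large, there are $c_\varepsilon,C_\varepsilon>0$ such that
\[
c_\varepsilon N^{1-\kappa}\le\pi_N(\varepsilon)\le\prob(\cG_N(\varepsilon)^c)\le C_\varepsilon N^{1-\kappa}\qquad\text{for all large }N.
\]
\end{enumerate}
\end{thm}

Assumption \eqref{eq:H} is necessary for such a statement. Indeed, if $\cG_N(\varepsilon)$ has positive probability, then $m$ is uniformly within $\varepsilon$ of a convergent curve. The assumption holds for every $\beta$ and $\sigma$ when $f$ and $\rho_0$ are symmetric about a point $x_*$, since then $m_t\equiv x_*$. This covers the Rastrigin and Ackley functions with centred Gaussian or uniform initial data. It also holds for concentrated initial data (Lemma~\ref{lem:mf}). Finally, it holds in the following setting of global optimization, where the noise level does not depend on $\beta$.

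\begin{cor}\label{cor:opt}
Let $f\in\cO(s,\ell)$ and $x_*\in\R^d$ satisfy $\inf_{|x-x_*|\ge\delta}f(x)>f(x_*)$ for all $\delta>0$. Assume that $f$ is $C^2$ near $x_*$, that $H_*\coloneqq\nabla^2f(x_*)$ is positive definite, and that
\begin{equation}\label{eq:noise}
\tr\bigl(S(u)^\top H_*S(u)\bigr)<\lambda\,u^\top H_*u\qquad\text{for all }u\ne0.
\end{equation}
Let $\rho_0\neq\delta_{x_*}$ have finite moments of all orders, with $x_*\in\supp\rho_0$. Fix $\varepsilon>0$, and let $p_N$ be the probability that the swarm does not converge to a point within distance $\varepsilon$ of $x_*$. Then, for every sufficiently large $\beta$, there are $c,C>0$ such that, for all large $N$,
\[
p_N\le Ce^{-cN}\quad\text{if }\ell>0,\qquad cN^{1-\kappa}\le p_N\le CN^{1-\kappa}\quad\text{if }\ell=0.
\]
\end{cor}

The exponent in (ii) depends neither on $f$ nor on $\beta$, so no choice of temperature improves it. For anisotropic noise the failure probability is of order $N^{-2\lambda/\sigma^2}$. Part (ii) also rules out the Monte Carlo rate $N^{-1/2}$ for the output in $L^p$ as soon as $p>2(\kappa-1)$, although on bounded time intervals that rate holds for every $p$. Our constants may depend on $f$, $\rho_0$, $\beta$, $\lambda$, $\sigma$ and $d$. We do not track this dependence, and we do not treat time discretization.

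\subsection{Plan of the paper.}
Section~\ref{sec:strategy} recalls the finite-horizon theory and outlines our argument. Section~\ref{sec:structure} collects estimates for one particle and for the consensus point. Section~\ref{sec:trap} shows that a concentrated swarm stays trapped. The two parts of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:gauss} and~\ref{sec:poly}, and Corollary~\ref{cor:opt} in Appendix~\ref{app}.

\subsection{Notation and preliminaries.}
We write $|\cdot|$ for the Euclidean norm, $\hat y\coloneqq|y|\wedge1$, and $\|\cdot\|_p$ for the norm of $L^p(\prob)$. Averages over particles are denoted by $\av{F(Y)}\coloneqq N^{-1}\sum_iF(Y^i)$. We set $f_*\coloneqq\inf f$ and $w\coloneqq e^{-\beta(f-f_*)}\in(0,1]$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line but never depend on $N$.

The \emph{drift} of an It\^o process is the density of its finite variation part. Its \emph{volatility} is the square root of the density of its scalar quadratic variation. We use repeatedly the maximal inequality for nonnegative local supermartingales, and its consequence
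\begin{equation}\label{eq:expmart}
\prob\Bigl(\sup_{t\ge0}\bigl(\cN_t-\alpha[\cN]_t\bigr)\ge y\Bigr)\le e^{-2\alpha y},\qquad\alpha,y>0,
\end{equation}
for a real continuous local martingale $\cN$ with $\cN_0=0$.

To treat both noises together, we split $y\in\R^d$ into $d/k$ blocks $y_\nu\in\R^k$. A matrix $G$ is \emph{dominated by} $u\in\R^d$ if it is block diagonal, with blocks $\gamma_\nu I_k$ and $|\gamma_\nu|\le\sigma|u_\nu|$. Thus $S(u)-S(u')$ is dominated by $u-u'$, and $S(u)$ by $u$.

\section{Strategies for the proof of deviation estimates}\label{sec:strategy}

\subsection{The established approach: synchronous coupling and moment cut-offs.}
Following Sznitman \cite{Sznitman}, let $\bX^i$ solve \eqref{eq:mf} with initial state $X^i_0$ and Brownian motion $B^i$. We use the following known facts.

\begin{thm}[{\cite[Theorems 2.2, 2.3 and 2.6]{GHV}, \cite[Theorem 1.1]{Baldi}}]\label{thm:known}
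Let $f\in\cO(s,\ell)$ and let $\rho_0$ have finite moments of all orders. System \eqref{eq:particles} has a unique global strong solution from every initial configuration. Equation \eqref{eq:mf} has a global strong solution with $m$ continuous, which is unique among those with $m$ locally bounded. For all $p\ge1$ and $T>0$,
\[
\Bigl\|\sup_{t\le T}|\bX_t|\Bigr\|_p<\infty,\qquad\Bigl\|\sup_{t\le T}|X^i_t-\bX^i_t|\Bigr\|_p\le C_{p,T}N^{-1/2}.
\]
\end{thm}

These results rest on the Lipschitz continuity of $\cM_\beta$ on sets of measures with bounded $p$-th moment. In \cite{Baldi} the fields are cut off outside such a set, and the mean-field law is shown never to reach the cut-off. Our starting point is to ask what becomes of this argument for the empirical measure. One particle at distance of order $N^{1/p}$ is enough to reach the cut-off. Such excursions are not exponentially rare, because multiplicative noise creates heavy tails. In fact $\kappa$ is the order above which moments grow when the consensus point is frozen, as observed in \cite{FRRS}. A cut-off on moments cannot tell whether these excursions do any harm.

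\subsection{An alternative approach: truncating the influence of each particle.}
We measure positions from a moving centre, and count each particle according to the pull that it can exert on $M_t$. This pull is $O(1/N)$ if $\ell>0$. If $\ell=0$, it is of order $|y|/N$ for a particle at distance $|y|$. As in \cite{GHKV}, we treat the weighted mean as a perturbation of an unweighted one. We then build a Lyapunov function of the whole configuration, whose quadratic variation is bounded by its own dissipation times the largest individual pull. This gives exponential estimates on an infinite time interval.

For $\ell>0$ it remains to follow the mean-field solution, with Gaussian error bounds, up to a time of order $\log(1/\varepsilon)$. For $\ell=0$, failure essentially requires a particle to reach distance of order $N$. Each particle does so with probability of order $N^{-\kappa}$, and we show that such a particle can then tow the others. The exponent is of the type found by Kesten \cite{Kesten}, and the mechanism is a dynamical form of the principle of one big jump \cite{Nagaev}.

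\section{Structural assumptions and basic estimates}\label{sec:structure}

\begin{defn}[\cite{Baldi,GHV}]\label{def:O}
For $s,\ell\ge0$, the class $\cO(s,\ell)$ consists of the functions $f\colon\R^d\to\R$, bounded from below, for which there are $c,C>0$ such that, for all $x,y$,
\[
|f(x)-f(y)|\le C(1+|x|+|y|)^s|x-y|,\qquad c|x|^\ell-C\le f(x)-f_*\le C|x|^\ell+C.
\]
\end{defn}

If $\ell>0$, then $w$ and its local Lipschitz constant decay faster than any power of $|x|$. If $\ell=0$, then $w_0\coloneqq\inf w>0$.

Fix $q$ with $1<q<\kappa\wedge2$. For $y\in\R^d$ and $t\ge0$, define
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
&\chi(y)&\varphi(y)&\psi(y)&g(t)\\\hline
\ell>0&y/\sqrt{1+|y|^2}&|y|^2/(1+|y|^2)&|y|^q\wedge1&\log(1+t)\\
\ell=0&y&\sqrt{1+|y|^2}-1&|y|^q\wedge|y|&(1+t)^{1/q}-1
\end{array}
\]
In both cases $g$ is concave and increasing, $g(0)=0$, $g'\le1$, and $tg'(t)$ is increasing. Considering $|y|\le1$ and $|y|\ge1$ separately, one checks that
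\begin{equation}\label{eq:elem}
\begin{gathered}
c\hat y^2\le\varphi\le|\chi|^2,\qquad|\chi|\le C(\varphi^{1/2}+\varphi),\qquad\varphi\le\psi,\\
c\psi(y)\le|y|^qg'(|y|^q)\le g(|y|^q),\qquad|\chi|^\alpha\le\psi\,(1\vee|\chi|)^{\alpha-1}\quad\text{for }\alpha\in\{q,2\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:mean}
For each $R>0$ there are $\delta,C>0$ such that, for $|z|\le R$ and all $y$,
\begin{equation}\label{eq:weight}
|w(z+y)-w(z)|\le C\hat y,\qquad|w(z+y)y-w(z)\chi(y)|\le C\varphi(y).
\end{equation}
Moreover, let $Y$ be a random vector with $Q\coloneqq\E\varphi(Y)\le\delta$. Then $A\coloneqq\E\chi(Y)$ and $h\coloneqq\cM_\beta(\Law(z+Y))-z$ satisfy
\begin{equation}\label{eq:mean}
|h-A|\le CQ,\qquad|A|^2+|h|^2\le CQ.
\end{equation}
\end{lemma}

\begin{proof}
For $|y|\le1$, \eqref{eq:weight} follows from the local Lipschitz continuity of $w$. For $|y|\ge1$ it follows from the boundedness of $w$ and, when $\ell>0$, of $w(x)x$. Let $Z\coloneqq\E w(z+Y)$. By \eqref{eq:elem} and \eqref{eq:weight}, $|A|+|Z-w(z)|\le CQ^{1/2}$, so $Z\ge c$ if $\delta$ is small. Now use the identity
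\[
Z(h-A)=\E[w(z+Y)Y-w(z)\chi(Y)]+(w(z)-Z)A.\qedhere
\]
\end{proof}

All the one-particle processes below have the form
\begin{equation}\label{eq:Y}
\de Y_t=-\lambda Y_t\,\de t+G_t\,\de B_t,\qquad G_t\text{ dominated by }Y_t-h_t,
\end{equation}
with $h$ adapted. The function $|y|^q$ would be a Lyapunov function if $h$ vanished, but its Hessian is singular at the origin. We therefore use
\[
V(y,v)\coloneqq\sum_\nu(|y_\nu|^2+v)^{q/2},\qquad v>0,
\]
which satisfies $|y|^q\vee v^{q/2}\le V(y,v)\le C(|y|^q+v^{q/2})$.

\begin{lemma}\label{lem:ito}
There is $a>0$ such that the following holds for every process \eqref{eq:Y}.
\begin{enumerate}
\item[(a)] Let $v$ be a positive It\^o process whose drift and volatility are at most $Kv$, and suppose that $|h|^2\le Kv$. Then $V=V(Y,v)$ has drift at most $-aV+C_Kv^{q/2}$, and $|G^\top\nabla_yV|\le C_KV$.
\item[(b)] The drift of $\chi(Y)$ is $-\lambda\chi(Y)+O(\varphi(Y)+|h|^2)$, and that of $\varphi(Y)$ is $O(\varphi(Y)+|h|^2)$. Both have volatility $O(|\chi(Y)|+|h|)$. The drift and volatility of $|\chi(Y)|^2$ are $O(|\chi(Y)|^2+|h|^2)$.
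\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider one block $y$, with noise coefficient $\gamma$, and put $\varrho^2\coloneqq|y|^2+v$. Then
\[
\nabla_y\varrho^q=q\varrho^{q-2}y,\qquad\Delta_y\varrho^q=q\varrho^{q-2}\bigl(k+q-2+(2-q)v\varrho^{-2}\bigr)\ge0.
\]
For any $\delta>0$ we have $\gamma^2\le\sigma^2((1+\delta)\varrho^2+C_\delta Kv)$. The derivatives in $y$ therefore contribute to the drift at most
\[
-q\bigl(\lambda-\tfrac12(1+\delta)\sigma^2(k+q-2)\bigr)\varrho^q+C_Kv\varrho^{q-2}.
\]
Since $q<\kappa$, we can fix $\delta$ so that the first term is $-a\varrho^q$ with $a>0$. The first derivative in $v$ contributes at most $Kv\varrho^{q-2}$, and the second derivative in $v$ is negative. The mixed derivative is $O(\varrho^{q-3})$ and multiplies a covariation density of size at most $C_K\varrho v$. As $v\varrho^{q-2}\le v^{q/2}$, the drift bound follows. Finally, $|\gamma\nabla_y\varrho^q|\le C_K\varrho^q$.

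(b) Apply It\^o's formula, with $|G|\le C(|Y|+|h|)$. If $\ell>0$, then $(y\cdot\nabla)\chi=(1-\varphi)\chi$, $|\chi|^2=\varphi$ and $|y\cdot\nabla\varphi|\le2\varphi$. Moreover, the derivatives of order $j=1,2$ of $\chi$ and $\varphi$ are $O((1+|y|)^{-j})$. If $\ell=0$, then $\chi$ is linear, $|\nabla\varphi|\le1$, $|y\cdot\nabla\varphi|\le2\varphi$ and $|\nabla^2\varphi|\le C(1+|y|)^{-1}$.
\end{proof}

As a first consequence, mean-field consensus is always exponentially fast. Put
\[
\bY_t\coloneqq\bX_t-\E\bX_t,\qquad U_t\coloneqq\bX_t-m_t.
\]

\begin{lemma}\label{lem:mf}
For each $R>0$ there is $\delta>0$ such that \eqref{eq:H} holds if $|\E\bX_{t_0}|\le R$ and $\|\bY_{t_0}\|_q\le\delta$ for some $t_0$. Whenever \eqref{eq:H} holds, there are $b,C>0$ such that, for all $t\ge0$ and $y>0$,
\begin{equation}\label{eq:decay}
|m_t-x_\infty|+\|\bY_t\|_q+\|U_t\|_q\le Ce^{-bt},\qquad\prob\Bigl(\sup_{t\ge0}e^{bt}|U_t|>y\Bigr)\le Cy^{-q}.
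\end{equation}
\end{lemma}

\begin{proof}
The process $\bY$ has the form \eqref{eq:Y} with $h\coloneqq m-\E\bX$, and $\frac{\de}{\de t}\E\bX=\lambda h$. Let $b\coloneqq a/(4q)$ and $r_t\coloneqq\delta e^{-2b(t-t_0)}$ for $t\ge t_0$. As long as $|h|\le r$ and $|\E\bX|\le R+1$, Lemma~\ref{lem:ito}(a) gives $\E V(\bY_t,r_t^2)\le Cr_t^q$, with $C$ independent of $\delta$. Since $\E\bY_t=0$ and $|\chi(y)-y|+\varphi(y)\le C|y|^q$, Lemma~\ref{lem:mean} then gives $|h_t|\le Cr_t^q$. This applies in particular at $t_0$. For small $\delta$ we obtain $|h_t|\le r_t/2$ and $|\E\bX_t-\E\bX_{t_0}|\le1/2$. By continuity these bounds hold for all $t\ge t_0$. They imply \eqref{eq:H} and the first estimate in \eqref{eq:decay}.

The process $e^{bqt}V(\bY_t,r_t^2)+C\int_t^\infty e^{bqs}r_s^q\,\de s$ is a nonnegative supermartingale on $[t_0,\infty)$. The maximal inequality, together with Theorem~\ref{thm:known} on $[0,t_0]$, gives the second estimate.

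Conversely, \eqref{eq:H} implies $\E\bX_t\to x_\infty$, so that $h_t\to0$. Lemma~\ref{lem:ito}(a) with constant $v$ yields $\limsup_t\E|\bY_t|^q\le Cv^{q/2}$ for every $v>0$. Hence the first part of the proof applies at some time $t_0$.
\end{proof}

\section{Proof of consensus through a trapping argument}\label{sec:trap}
In this section, \eqref{eq:particles} starts from a deterministic configuration. By the strong Markov property, the result can be applied from any stopping time. Given $z_0\in\R^d$, define the centre $z$ by $\dot z=\lambda(M-z)$, and set $Y^i\coloneqq X^i-z$ and $h\coloneqq M-z$. Then
\begin{equation}\label{eq:centred}
\dot z=\lambda h,\qquad\de Y^i=-\lambda Y^i\,\de t+S(Y^i-h)\,\de B^i.
\end{equation}
The size of the swarm, and the largest individual pull so far, are measured by
\[
\omega_t\coloneqq|\av{\chi(Y_t)}|+\av{g(|Y_t|^q)},\qquad\Lambda_t\coloneqq\frac1N\Bigl(1\vee\max_{i\le N,\,s\le t}|\chi(Y^i_s)|\Bigr).
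\]
Note that $\Lambda\equiv1/N$ when $\ell>0$. We also set
\[
\tau_\eta\coloneqq\inf\{t:\Lambda_t\ge\eta\},\qquad E_t\coloneqq|z_t-z_0|+|h_t|+\omega_t+\int_0^t\av{\psi(Y_s)}\,\de s.
\]

\begin{prop}\label{prop:trap}
For each $R>0$ there are $C_*\ge1$, $\delta_*\in(0,1/C_*]$ and $c,C>0$ with the following property. Suppose that
\begin{equation}\label{eq:traphyp}
|z_0|\le R,\qquad\omega_0\le x,\qquad\Lambda_0<\eta\le x\le\delta_*,
\end{equation}
and let $\vartheta\coloneqq\inf\{t:E_t\ge C_*x\}$. Then
\begin{equation}\label{eq:trap}
\prob(\vartheta<\infty,\ \vartheta\le\tau_\eta)\le C\sum_{j\ge0}\prob(\tau_{2^{-j-1}\eta}<\vartheta)\exp\bigl(-c2^{j/2}x/\eta\bigr).
\end{equation}
In particular, this probability is $O(e^{-cx/\eta})$. Almost surely on $\{\vartheta=\tau_\eta=\infty\}$, all $Y^i_t$ tend to zero, $X^N_\infty$ exists, and $\sup_t|M_t-z_0|\le C_*x$.
\end{prop}

\begin{proof}
Define
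\[
A\coloneqq\av{\chi(Y)},\qquad Q\coloneqq\av{\varphi(Y)},\qquad J\coloneqq N^{-1}\av{|\chi(Y)|^2},\qquad v\coloneqq|A|^2+Q^2+J.
\]
If $v_0=0$, nothing moves, so we assume that $v_0>0$. In Steps 1 and 2 we work up to the first time at which one of the conditions $|z|\le R+1$, $\omega\le\delta_1$, $\Lambda\le\delta_1$ fails. The small constant $\delta_1$ depends on $R$, and the constants $C$ do not increase when $\delta_1$ is decreased.

\emph{Step 1: the regularization parameter $v$.} Since $Q\le\av{\psi(Y)}\le C\omega$, Lemma~\ref{lem:mean} applies to the empirical measure. It gives $h=A+O(Q)$, hence $|h|^2\le Cv$. It also gives $|h|^2\le CQ\le C\av{|\chi(Y)|^2}$. By Lemma~\ref{lem:ito}(b) and the independence of the $B^i$,
\begin{equation}\label{eq:A}
\de A=(-\lambda A+O(Q))\,\de t+\de\cN^A,
\end{equation}
where the local martingale $\cN^A$ has volatility $O(J^{1/2})$. Likewise, $Q$ has drift $O(Q)$ and volatility $O(J^{1/2})$, while $J$ has drift and volatility $O(J)$. It follows that $v$ has volatility $O(\sqrt{vJ})$ and drift
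\[
-2\lambda|A|^2+O(|A|Q+Q^2+J)\le-\lambda v+C(Q^2+J).
\]
Both are $O(v)$. Thus $v$ stays positive, and Lemma~\ref{lem:ito}(a) applies to $V^i\coloneqq V(Y^i,v)$. By concavity, and since $Q^2+J\le v$, the drift of $v^{q/2}$ is at most
\begin{equation}\label{eq:vdrift}
-\tfrac{q\lambda}2v^{q/2}+C(Q^q+J^{q/2}).
\end{equation}

\emph{Step 2: the Lyapunov function.} For a constant $K$ to be chosen, let
\[
\Theta\coloneqq\av{g(V)}+Kv^{q/2},\qquad P\coloneqq\av{Vg'(V)}.
\]
From \eqref{eq:elem} and the inequality $J^{q/2}\le N^{-q}\sum_i|\chi(Y^i)|^q$ we get
\begin{equation}\label{eq:QJ}
Q\le\av{\psi(Y)}\le CP,\qquad J^{q/2}\le\Lambda^{q-1}\av{\psi(Y)},\qquad J\le\Lambda\av{\psi(Y)}.
\end{equation}
In particular $v^{q/2}\le C\omega$. As $g$ is subadditive, it follows that
\begin{equation}\label{eq:compare}
\Theta\le C(1+K)\omega,\qquad\omega\le|A|+\Theta.
\end{equation}
By the concavity of $g$, Lemma~\ref{lem:ito}(a), \eqref{eq:vdrift} and \eqref{eq:QJ}, the drift of $\Theta$ is at most
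\[
-aP+\bigl(C-\tfrac{q\lambda}2K\bigr)v^{q/2}+CK\delta_1^{q-1}P.
\]
We fix $K$ large and then $\delta_1$ small, so that this is at most $-aP/2$.

Let $\cN^\Theta$ be the martingale part of $\Theta$. The terms in it that come from the derivatives in $Y^i$, at fixed $v$, are orthogonal. Their squared volatilities add up to at most
\[
CN^{-2}\sum_i\bigl(V^ig'(V^i)\bigr)^2\le C\Lambda P,
\]
because $V^ig'(V^i)\le C(1\vee|\chi(Y^i)|)$. The derivative of $\Theta$ in $v$ is $O(v^{q/2-1})$, so the remaining term has squared volatility $O(v^{q-1}J)=O(\Lambda P)$. With $\cN\coloneqq(\cN^\Theta,\cN^A)$, we have proved that
\begin{equation}\label{eq:lyap}
\Theta_t+\frac a2\int_0^tP\,\de s\le\Theta_0+\cN^\Theta_t,\qquad\de[\cN]_t\le C\Lambda_tP_t\,\de t.
\end{equation}

Suppose now that, on some interval $[0,t_1]$,
\begin{equation}\label{eq:good}
|\cN_t|\le x+\frac a4\int_0^tP\,\de s.
\end{equation}
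Then \eqref{eq:compare} and \eqref{eq:lyap} give $\Theta_t+\int_0^tP\,\de s+|\cN_t|\le Cx$ on that interval. Variation of constants in \eqref{eq:A} gives $|A_t|\le Cx$. Moreover, $\de(z+A)=O(Q)\,\de t+\de\cN^A$, so that $|z_t-z_0|\le Cx$. Altogether $E_t\le C'x$ on $[0,t_1]$, for some $C'\ge1$ depending on $R$.

We take $C_*\coloneqq2C'$ and $\delta_*\coloneqq\delta_1/C_*$. Then Steps 1 and 2 are valid up to time $\vartheta\wedge\tau_\eta$. By the continuity of $E$, on the event in \eqref{eq:trap} the inequality \eqref{eq:good} must fail at some $t\le\vartheta\wedge\tau_\eta$.

\emph{Step 3: the probability estimate.} Let $\eta_j\coloneqq2^{-j}\eta$ and $t_j\coloneqq\tau_{\eta_j}\wedge\vartheta$. Note that $t_j=0$ for large $j$. Let $x_j\coloneqq2^{-j/2}x/4$, so that $\sum_{j\ge0}x_j<x$. If \eqref{eq:good} fails by time $t_0$, there are $j$ and $t\in[t_{j+1},t_j]$ such that
\[
|\cN_t-\cN_{t_{j+1}}|>x_j+\frac a4\int_{t_{j+1}}^tP\,\de s.
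\]
This requires $\tau_{\eta_{j+1}}<\vartheta$. On $[t_{j+1},t_j)$ we have $\de[\cN]\le C\eta_jP\,\de t$. We condition on the past at $t_{j+1}$ and apply \eqref{eq:expmart} to each component of $\pm\cN$. The conditional probability of the displayed event is then at most $Ce^{-cx_j/\eta_j}$. Summing over $j$ proves \eqref{eq:trap}.

\emph{Step 4: convergence.} The process $\Theta+\frac a2\int P\,\de s$, stopped at $\vartheta\wedge\tau_\eta$, is a nonnegative local supermartingale, and so it converges. On $\{\vartheta=\tau_\eta=\infty\}$ it follows that $\int_0^\infty P\,\de s<\infty$, and that $\Theta$, $\cN$ and $z+A$ converge. Along a sequence of times $P\to0$. Since $N$ is fixed, all $V^i$, and hence $\Theta$, tend to zero along that sequence. Therefore $\Theta_t\to0$. Thus $Y^i_t\to0$ for all $i$, and $z_t$ converges. Finally, $|M_t-z_0|\le E_t$.
\end{proof}

\section{A sampling estimate and the proof of Gaussian concentration}\label{sec:gauss}
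In this section $\ell>0$ and the hypotheses of Theorem~\ref{thm:main} hold. By \eqref{eq:decay} and continuity, $m$ is bounded and $\inf_t\E w(\bX_t)>0$. Let $U^i\coloneqq\bX^i-m$, and define
\[
\Gamma^i_t\coloneqq\bigl(w(\bX^i_t)U^i_t,\ w(\bX^i_t)-w(m_t),\ \hat U^i_t\bigr),\qquad\xi_t\coloneqq\av{\Gamma_t}-\E\Gamma^1_t.
\]
We use the norm $\|\xi\|_*\coloneqq\sum_{n\ge0}\sup_{[n,n+1]}|\xi|$, which dominates both $\sup_t|\xi_t|$ and $\int_0^\infty|\xi_t|\,\de t$.

\begin{lemma}\label{lem:sampling}
There are $c,C>0$ such that $\prob(\|\xi\|_*>\varepsilon)\le Ce^{-cN\varepsilon^2}$ for all $\varepsilon\in(0,1]$.
\end{lemma}

\begin{proof}
Write $\Gamma^1_t=F(\bX^1_t,m_t)$. For $m,m'$ in a bounded set, the decay of $w$ gives
\[
|F(x,m)|\le C(|x-m|\wedge1),\qquad|F(x,m)-F(x',m')|\le C\frac{|x-x'|}{1+|x|}+C|m-m'|.
\]
The functions $w(x)$ and $w(x)x$ satisfy the same continuity estimate. For $s\le t\le s+1$, the standard moment bound for SDEs with coefficients of linear growth, applied conditionally on $\bX_s$, gives
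\[
\bigl\||\bX_t-\bX_s|/(1+|\bX_s|)\bigr\|_8\le C|t-s|^{1/2}.
\]
Hence $|m_t-m_s|\le C|t-s|^{1/2}$, and then $\|\Gamma^1_t-\Gamma^1_s\|_8\le C|t-s|^{1/2}$. By \eqref{eq:decay}, $\|\Gamma^1_t\|_2\le Ce^{-bt/2}$. We combine the inequality $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$ with the Marcinkiewicz--Zygmund inequality. For $s,t\in[n,n+1]$, this yields
\[
\|\xi_n\|_2\le CN^{-1/2}e^{-bn/2},\qquad\|\xi_t-\xi_s\|_4\le CN^{-1/2}e^{-bn/6}|t-s|^{1/3}.
\]
As $1/3>1/4$, Kolmogorov's continuity estimate applies on each $[n,n+1]$. Summing over $n$ gives $\E\|\xi\|_*\le CN^{-1/2}$.

Next, $\|\Gamma^1\|_*\le C+C\log(1+\sup_te^{bt}|U^1_t|)$, which has a finite exponential moment by \eqref{eq:decay}. We now use Bernstein's inequality in separable Banach spaces \cite{PS,Yur}. It states that, if $Z_i$ are centred i.i.d.\ elements whose norm has a finite exponential moment, then
\[
\prob\bigl(\|\av Z\|>\E\|\av Z\|+y\bigr)\le e^{-cNy^2}\qquad\text{for }0<y\le1,
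\]
where $c$ depends only on the law of $\|Z_1\|$. This proves the lemma when $N\varepsilon^2$ is large. Otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For the upper bound, it suffices to show that $\prob(\cG_N(C\varepsilon)^c)\le Ce^{-cN\varepsilon^2}$ when $\varepsilon$ is small and $N\varepsilon^2\ge1$. We call an event \emph{negligible} if its probability obeys such a bound. Let $T\coloneqq b^{-1}\log(1/\varepsilon)$. By Lemma~\ref{lem:sampling} and \eqref{eq:decay}, outside a negligible event,
\begin{equation}\label{eq:sample}
\|\xi\|_*\le\varepsilon,\qquad\av{\hat U_t}\le Ce^{-bt}\quad\text{for }t\le T.
\end{equation}

\emph{Step 1: removing a common translation.} Define $\zeta$, $h$ and $D^i$ by
\[
\zeta_0=0,\qquad\dot\zeta=\lambda h,\qquad h\coloneqq M-m-\zeta,\qquad D^i\coloneqq X^i-\bX^i-\zeta.
\]
Then $D^i_0=0$, and $D^i$ has the form \eqref{eq:Y} with $G^i=S(X^i-M)-S(\bX^i-m)$. In this proof we set
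\[
A\coloneqq\av{\chi(D)},\qquad\Pi\coloneqq\av{\hat D^q}^{1/q},\qquad b'\coloneqq b(q-1)/q.
\]
We claim that, if \eqref{eq:sample} holds, $t\le T$, and $|\zeta_t|+\Pi_t+\varepsilon$ is small enough, then
\begin{equation}\label{eq:expansion}
|h_t-A_t|\le C\bigl(\Pi_t^q+e^{-b't}(\Pi_t+|\zeta_t|)+|\xi_t|\bigr).
\end{equation}

Let $F_\zeta(y)\coloneqq w(m+\zeta+y)y$ and $Z\coloneqq\av{w(X)}$, so that $Zh=\av{F_\zeta(U+D)}$. The decay of $w$ gives $|F_\zeta(U)-F_0(U)|\le C|\zeta|\hat U$. We also have
\[
|F_\zeta(U+D)-F_\zeta(U)-w(m+\zeta)\chi(D)|\le C\hat D(\hat D+\hat U).
\]
If $|D|\ge1$, this holds because $F_\zeta$ is bounded. If $|D|<1\le|U|$, it holds because $F_\zeta$ is Lipschitz. If $|D|,|U|<1$, it follows from the Lipschitz continuity of $w$, which gives $F_\zeta(U+D)-F_\zeta(U)=w(m+\zeta+U+D)D+O(|D||U|)$.

By the definition of $m$, the average $\av{F_0(U)}$ is the first component of $\xi$. Furthermore, $|A|\le\av{\hat D}\le\Pi$ and
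\[
|Z-w(m+\zeta)|\le C\av{\hat U+\hat D},\qquad Z\ge\E w(\bX)-|\xi|-C(|\zeta|+\Pi)\ge c.
\]
Finally, $\av{\hat D^2}\le\Pi^q$, and H\"older's inequality gives $\av{\hat U\hat D}\le\av{\hat U}^{(q-1)/q}\Pi$. We insert these bounds into
\[
Z(h-A)=\av{F_\zeta(U+D)-w(m+\zeta)\chi(D)}+(w(m+\zeta)-Z)A
\]
and obtain \eqref{eq:expansion}.

\emph{Step 2: control of the differences.} Let $L,T_0\ge1$ be constants to be fixed, and set
\[
r_t\coloneqq L\varepsilon e^{L(t\wedge T_0)},\qquad\tau\coloneqq T\wedge\inf\{t:|h_t|\ge r_t\}.
\]
In Steps 2 and 3 the constants $C$ do not depend on $L$ or $T_0$. We take $\varepsilon$ so small, depending on $L$ and $T_0$, that $(T+1)r_T^q\le\varepsilon$ and that $(T+1)r_T$ is small.

Put $W^i\coloneqq V(D^i,r^2)-V(0,r^2)\ge0$. This expression is nonincreasing in $r$. Lemma~\ref{lem:ito}(a), with $v$ frozen, therefore shows that $W^i$ has drift at most $-aW^i+C_1r^q$ before $\tau$. Distinct $W^i$ have zero covariation. Hence, for each integer $n$, the process
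\[
\exp\Bigl(-NC_1\int_0^te^{a(s-n)}r_s^q\,\de s\Bigr)\prod_{i=1}^N\bigl(1+e^{a(t-n)}W^i_t\bigr),
\]
stopped at $\tau$, is a nonnegative local supermartingale starting from $1$. The probability that it exceeds $e^{N\varepsilon^q}$ for some $n\in[0,T]$ is at most $(T+1)e^{-N\varepsilon^q}$. This is negligible, since $N\varepsilon^q\ge N\varepsilon^2+\varepsilon^{q-2}-1$. Outside this event, taking $n=\lfloor t\rfloor$, we get for all $t\le\tau$
\[
\av{\log(1+W_t)}\le\varepsilon^q+C\int_0^te^{a(s-t)}r_s^q\,\de s.
\]
The right-hand side is at most $Cr_t^q$, and at most $Cr_t^q/L$ if $t\le T_0$.

For $\delta\in(0,1]$ and $|y|\ge\delta r$, concavity gives $(|y|^2+r^2)^{q/2}-r^q\ge c\delta^{2-q}|y|^q$. Applying this to each block, we find
\[
\log(1+|D^i|^q)\le C\delta^qr^q+C\delta^{q-2}\log(1+W^i).
\]
The choices $\delta=1$ and $\delta=L^{-1/2}$ yield, for $t\le\tau$,
\begin{equation}\label{eq:Pi}
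\Pi_t^q\le C\av{\log(1+|D_t|^q)}\le Cr_t^q,\qquad\Pi_t\le CL^{-1/2}r_t\quad\text{if }t\le T_0.
\end{equation}

\emph{Step 3: closing the estimate.} By Lemma~\ref{lem:ito}(b) and \eqref{eq:Pi}, on $[0,\tau]$ we have
\[
\de A=(-\lambda A+O(r^q))\,\de t+\de\cN,\qquad[\cN]_\tau\le CTr_T^q/N\le C/N.
\]
By \eqref{eq:expmart}, the event that $[\cN]_\tau\le C/N$ and $\sup_{t\le\tau}|\cN_t|>\varepsilon$ is negligible. Outside it, since $A_0=0$,
\[
|A_t|+\Bigl|\int_0^tA_s\,\de s\Bigr|\le C\varepsilon\qquad\text{for }t\le\tau.
\]
As $|\zeta_t|\le\lambda Tr_T$ is small, \eqref{eq:expansion} applies. Integrating it gives
\[
|\zeta_t|\le Cr_t+C\int_0^te^{-b's}|\zeta_s|\,\de s,
\]
so $|\zeta_t|\le Cr_t$ by Gr\"onwall's inequality. For $t\le T_0$ we also have $|\zeta_t|\le\lambda\int_0^tr_s\,\de s\le\lambda r_t/L$. We now use \eqref{eq:expansion} again, separately for $t\le T_0$ and $t\ge T_0$, and obtain
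\[
|h_t|\le C\bigl(L^{-1/2}+e^{-b'T_0}\bigr)r_t\qquad\text{for }0\le t\le\tau.
\]
Fix $L$ and $T_0$ so that the right-hand side is at most $r_t/2$. Then $\tau=T$. From now on constants may depend on $L$ and $T_0$, and we have shown that
\[
\sup_{t\le T}\bigl(|M_t-m_t|+|\zeta_t|\bigr)\le C\varepsilon.
\]

\emph{Step 4: trapping.} By independence, $\E\prod_i(1+|U^i_T|^q)\le\exp(N\E|U_T|^q)$. Markov's inequality and \eqref{eq:decay} then give $\av{\log(1+|U_T|^q)}\le C\varepsilon$ outside an event of probability $e^{-N\varepsilon}$.

Restart the system at time $T$ with centre $z_0\coloneqq m_T+\zeta_T$. The relative positions are $U^i_T+D^i_T$. By the last bound, \eqref{eq:sample} and \eqref{eq:Pi}, we have $\omega_0\le C\varepsilon$. Apply Proposition~\ref{prop:trap} with $x=C\varepsilon$ and $\eta=2/N$, for which $\tau_\eta=\infty$. Outside an event of probability $Ce^{-cN\varepsilon}$, the limit $X^N_\infty$ exists and $|M_t-z_0|\le C\varepsilon$ for all $t\ge T$. Since also $|m_t-z_0|\le C\varepsilon$ for $t\ge T$, the upper bound is proved.

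\emph{Step 5: the lower bound.} Choose $z_0\in\supp\rho_0$ with $|z_0-x_\infty|>\varepsilon$, and then $x\le\delta_*$ with $C_*x<|z_0-x_\infty|-\varepsilon$. If all particles start in a sufficiently small ball $B$ centred at $z_0$, then $\omega_0\le x$. Proposition~\ref{prop:trap} gives $\pi_N(\varepsilon)\ge\rho_0(B)^N(1-Ce^{-cNx})$ for large $N$.
\end{proof}

\section{Barrier functions and the proof of the polynomial law}\label{sec:poly}
In this section $\ell=0$ and the hypotheses of Theorem~\ref{thm:main} hold. Thus $\chi(y)=y$ and, for $\eta>1/N$, the time $\tau_\eta$ is the first at which a particle is at distance at least $\eta N$ from the centre. Put $H\coloneqq1+\sup_t|m_t-\E\bX_t|<\infty$.

\begin{lemma}\label{lem:barrier}
There are functions $W^\pm\colon\R^d\to[0,\infty)$, with local Lipschitz constants of polynomial growth, which have the following properties.
\begin{enumerate}
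\item[(a)] $W^\pm(y)\le C|y|^\kappa$ for all $y$, and $W^+(y)\ge c|y|^\kappa$ for $|y|\ge\sqrt d$. The function $W^-$ vanishes on the unit ball and is positive outside a larger ball.
\item[(b)] If $\de Y=-\lambda Y\,\de t+S(Y-h)\,\de B$ with $|h|\le H$, then $W^+(Y)$ has drift at most $C_+\psi(Y)$ for a constant $C_+$, and $W^-(Y)$ is a local submartingale.
\item[(c)] $\sup_t\E|\bY_t|^\kappa<\infty$ and $\lim_{t\to\infty}\E W^-(\bY_t)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $p$ with $1\vee(\kappa-1)<p<\kappa$. For $\alpha>0$ and $|Y_\nu|\ge1$, the drift of $|Y_\nu|^\alpha$ is
\[
\tfrac12\alpha\sigma^2(\alpha-\kappa)|Y_\nu|^\alpha+O(|Y_\nu|^{\alpha-1}).
\]
Hence there is $R_0\ge1$ such that, for $|Y_\nu|\ge R_0$, the drift of $|Y_\nu|^\kappa+|Y_\nu|^p$ is negative and that of $|Y_\nu|^\kappa-|Y_\nu|^p$ is positive. Choose a smooth $F\ge0$ which vanishes on $[0,1/2]$ and equals $t^\kappa+t^p$ for $t\ge1$. Set
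\[
W^+(y)\coloneqq\sum_\nu F(|y_\nu|),\qquad W^-(y)\coloneqq\sum_\nu\bigl(|y_\nu|^\kappa-|y_\nu|^p-R_0^\kappa\bigr)_+.
\]
Then (a) is clear. The drift of $F(|Y_\nu|)$ can be positive only for $1/2\le|Y_\nu|\le R_0$, where it is bounded. Together with Tanaka's formula for $W^-$, this proves (b).

We apply (b) to $\bY$. By \eqref{eq:decay}, $\int_0^\infty\E\psi(\bY_t)\,\de t<\infty$, which gives the first part of (c). By Theorem~\ref{thm:known}, $W^-(\bY)$ is a true submartingale, so its mean is nondecreasing. It remains to exclude that $|\bY_t|$ is bounded by a constant for all $t$.

Choose a coordinate in which $\rho_0$ is not a Dirac mass, and let $\Xi$ be that coordinate of $\bX^1-\bX^2$. It has drift $-\lambda\Xi$ and squared volatility at least $\sigma^2\Xi^2/2$. For even $n$ we deduce
\[
\tfrac{\de}{\de t}\E\Xi^n\ge n\bigl(-\lambda+(n-1)\sigma^2/4\bigr)\E\Xi^n.
\]
For large $n$ this forces $\E\Xi_t^n\to\infty$, which excludes a uniform bound.
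\end{proof}

\begin{lemma}\label{lem:escape}
In the setting of Proposition~\ref{prop:trap}, let $\cW\coloneqq N+\sum_i|Y^i_0|^\kappa$. On $\{\tau_\eta<\infty\}$, let $I$ be the smallest index with $|Y^I_{\tau_\eta}|=\eta N$. With constants that do not depend on $x$, $\eta$ or the initial configuration,
\begin{align}
\prob(\tau_\eta<\vartheta)&\le C\cW(\eta N)^{-\kappa},\label{eq:e1}\\
\prob(\vartheta<\infty,\ \vartheta\le\tau_\eta)&\le C\cW(\eta N)^{-\kappa}e^{-cx/\eta}.\label{eq:e2}
\end{align}
Moreover, if $\eta N\ge\sqrt d$ and $K>0$, then
\begin{equation}\label{eq:e3}
\prob\Bigl(\tau_\eta<\vartheta,\ \sum_{j\ne I}W^+(Y^j_{\tau_\eta})>KN\Bigr)\le\frac{C\cW^2}{KN(\eta N)^\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
Before $\vartheta$ we have $E_t\le1$. Hence $|h|\le H$, and the process
\[
W_0(t)\coloneqq C_+N\Bigl(1-\int_0^t\av{\psi(Y_s)}\,\de s\Bigr)
\]
is nonnegative. Write $W_i\coloneqq W^+(Y^i)$ for $i\ge1$. By Lemma~\ref{lem:barrier}(b), $W_0+\sum_{i\ge1}W_i$, stopped at $\vartheta$, is a nonnegative local supermartingale with initial value at most $C\cW$. The maximal inequality gives \eqref{eq:e1}, even with $\eta$ replaced by any $\eta'>0$; the bound is trivial if $\eta'N<\sqrt d$. Inserting these bounds into \eqref{eq:trap} gives \eqref{eq:e2}.

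Distinct $W_i$ have zero covariation, and the positive parts of their drifts add up to at most $-\dot W_0$. Therefore
\[
W_0^2+2W_0\sum_{i\ge1}W_i+\sum_{i,j\ge1,\ i\ne j}W_iW_j,
\]
stopped at $\vartheta$, is also a nonnegative local supermartingale. It starts below $C\cW^2$, and it reaches $c(\eta N)^\kappa KN$ on the event in \eqref{eq:e3}.
\end{proof}

The next proposition describes how the method fails. Fix $\theta\in(1/q,1)$.

\begin{prop}\label{prop:tow}
Let $R,\varrho,C_0>0$. There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and $K>0$, there are $p_0>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$ and that the initial configuration in \eqref{eq:centred} satisfies
\[
|z_0|\le R,\qquad\omega_0\le C_0\eta^\theta,\qquad|Y^1_0|=\eta N,\qquad\sum_{j\ge2}|Y^j_0|^\kappa\le KN.
\]
Then, with probability at least $p_0$, the limit $X^N_\infty$ exists and $|X^N_\infty-z_0|\ge\varrho$.
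\end{prop}

\begin{proof}
Let $r\coloneqq L\eta^\theta$, with $L$ to be fixed and $\eta$ so small that $r\le1$. Define
\[
u\coloneqq\frac{Y^1}N,\qquad A'\coloneqq\frac1N\sum_{j\ge2}Y^j,\qquad\Psi\coloneqq\frac1N\sum_{j\ge2}g\bigl(V(Y^j,r^2)\bigr),\qquad T_1\coloneqq\frac{4(\varrho+3)}{\lambda w_0\eta},
\]
and
\[
\varsigma\coloneqq T_1\wedge\inf\bigl\{t:|h_t|\ge r\ \text{ or }\ |u_t-u_0|\ge\eta/2\ \text{ or }\ |z_t-z_0|\ge\varrho+1\bigr\}.
\]
Below, $c$ and $C$ may depend on $R$, $\varrho$ and $C_0$, but not on $L$, $\eta$ or $K$. The symbol $o(1)$ refers to $N\to\infty$ with all other parameters fixed, uniformly in the initial configuration. By \eqref{eq:weight}, for $t\le\varsigma$,
\begin{equation}\label{eq:pull}
Zh=w(X^1)u+O(|A'|+\Psi),\qquad Z\coloneqq\av{w(X)}\in[w_0,1].
\end{equation}

\emph{Step 1: the other particles stay together.} Before $\varsigma$ the coefficients in \eqref{eq:centred} have linear growth, so
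\begin{equation}\label{eq:bulk}
\sum_{j\ge2}\E\sup_{t\le\varsigma}(1+|Y^j_t|)^\kappa\le C_{T_1}(1+K)N.
\end{equation}
The martingale parts of $A'$ and $\Psi$ are sums of orthogonal terms with volatilities at most $C(1+|Y^j|)/N$. By the Burkholder--Davis--Gundy inequality, the subadditivity of $t^{q/2}$ and \eqref{eq:bulk}, the $q$-th moments of their suprema on $[0,\varsigma]$ are at most $C_{T_1}(1+K)N^{1-q}$. These suprema are therefore below $r^q$ with probability $1-o(1)$.

The drift of $A'$ is $-\lambda A'$. Since $tg'(t)\ge g(t)/q$, Lemma~\ref{lem:ito}(a) bounds the drift of $\Psi$ by $-(a/q)\Psi+Cr^q$. Initially $|A'_0|+\Psi_0\le C(\eta^\theta+r^q)$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:together}
|A'_t|+\Psi_t\le C(\eta^\theta e^{-ct}+r^q)\qquad\text{for all }t\le\varsigma.
\end{equation}

\emph{Step 2: the stray particle stays away.} We have $\de u=-\lambda u\,\de t+S(u-h/N)\,\de B^1$. Let $u^\circ$ solve the same equation with $h=0$ and $u^\circ_0=u_0$. As $S$ is Lipschitz, $\sup_{t\le\varsigma}|u_t-u^\circ_t|\to0$ in $L^2$. Moreover,
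\[
\prob\Bigl(\sup_{t\le T_1}|u^\circ_t-u_0|\le\eta/4\Bigr)\ge p_1
\]
for some $p_1>0$ that does not depend on the direction of $u_0$. For anisotropic noise, this holds because each coordinate of $u^\circ$ is its initial value times an independent geometric Brownian motion. For isotropic noise, it follows from rotation invariance and the support theorem, since the equation is uniformly elliptic on $\{|u-u_0|\le\eta/2\}$. Hence, with probability at least $p_1-o(1)$, both \eqref{eq:together} and $\sup_{t\le\varsigma}|u_t-u_0|<\eta/2$ hold. We work on this event.

\emph{Step 3: the swarm is towed.} By \eqref{eq:pull} and \eqref{eq:together}, $|h_t|\le C(\eta^\theta+r^q)$. We fix $L$ large. Since $\theta q>1$, the ratio $r^q/\eta$ tends to zero with $\eta$. So $|h_t|<r$ on $[0,\varsigma]$ if $\eta$ is small. The unit vector $n\coloneqq u_0/\eta$ satisfies $n\cdot u_t\ge\eta/2$, and therefore
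\[
n\cdot h_t\ge\tfrac12w_0\eta-C(\eta^\theta e^{-ct}+r^q).
\]
For small $\eta$, integration gives $n\cdot(z_t-z_0)\ge\frac14\lambda w_0\eta t-1$. This excludes $\varsigma=T_1$. The only remaining possibility is $|z_\varsigma-z_0|=\varrho+1$.

\emph{Step 4: the swarm is released.} By \eqref{eq:together} and $|u_\varsigma|\le2\eta$, we have $\omega_\varsigma\le C\eta^\theta$. By \eqref{eq:bulk}, Markov's inequality and $\kappa>1$, outside an event of probability $o(1)$ we also have
\[
N+\sum_i|Y^i_\varsigma|^\kappa\le(3\eta N)^\kappa.
\]
Let $\delta'_*$ be the constant of Proposition~\ref{prop:trap} for the radius $R+\varrho+1$. We restart the system at $\varsigma$, and take both parameters $x$ and $\eta$ of that proposition equal to $\delta'_*$. If $\eta_0$ is small, \eqref{eq:traphyp} holds, and the probabilities in \eqref{eq:e1} and \eqref{eq:e2} add up to at most $C\eta_0^\kappa\le1/2$. With conditional probability at least $1/2$, the swarm thus converges to a point within distance $1$ of $z_\varsigma$. We may take $p_0\coloneqq p_1/4$.
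\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: entering the trap.} Let $F$ have a local Lipschitz constant of polynomial growth. For all $p$ and $T$,
\begin{equation}\label{eq:finite}
\Bigl\|\sup_{t\le T}\bigl|\av{F(X_t)}-\E F(\bX_t)\bigr|\Bigr\|_p\le C_{F,p,T}N^{-1/2}.
\end{equation}
Indeed, Theorem~\ref{thm:known} and H\"older's inequality allow us to replace $X^i$ by $\bX^i$. For the independent copies, the bound follows from $\|F(\bX_t)-F(\bX_s)\|_p\le C|t-s|^{1/2}$, the Marcinkiewicz--Zygmund inequality and Kolmogorov's estimate. Since $w\ge w_0$, the difference $M_t-m_t$ obeys the same bound.

Let $C_*$ and $\delta_*$ be the constants of Proposition~\ref{prop:trap} for $R\coloneqq1+\sup_t|\E\bX_t|$. Given $x\in(0,\delta_*]$, use \eqref{eq:decay} to choose a large $T$ such that $z_0\coloneqq\E\bX_T$ satisfies
\[
\sup_{t\ge T}|m_t-z_0|\le x,\qquad\E g(|\bY_T|^q)\le x/2.
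\]
Restart the system at time $T$ with centre $z_0$. By \eqref{eq:finite} and Lemma~\ref{lem:barrier}(c), outside an event whose probability decays faster than any power of $N$,
\begin{equation}\label{eq:entry}
\sup_{t\le T}|M_t-m_t|\le x,\qquad\omega_0\le x,\qquad\cW\le C_2N,\qquad\av{W^-(Y_0)}\ge c_2.
\end{equation}
The constants $c_2,C_2>0$ do not depend on $x$. On this event, $\Lambda_0\le CN^{1/\kappa-1}\to0$. In the next two steps, probabilities are conditional on a history up to time $T$ that satisfies \eqref{eq:entry}.

\emph{Step 2: the upper bound.} Take $\eta=x$, with $(C_*+1)x\le\varepsilon$. By \eqref{eq:e1} and \eqref{eq:e2}, the event $\{\vartheta=\tau_\eta=\infty\}$ has probability at least $1-C_\varepsilon N^{1-\kappa}$. By Proposition~\ref{prop:trap}, it implies $\cG_N(\varepsilon)$.

\emph{Step 3: the lower bound.} Take $x=\eta^\theta$, with $\eta$ small, and put $\varsigma\coloneqq\tau_\eta\wedge\vartheta$. The process $\sum_iW^-(Y^i_{t\wedge\varsigma})$ is a local submartingale. It is bounded by
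\[
C\sum_i|Y^i|^\kappa\mathbf 1_{\{|Y^i|\ge1\}}\le CN^{\kappa-1}\sum_i\psi(Y^i)\le CN^\kappa,
\]
since $|Y^i|\le N$ and $\omega\le1$ up to $\varsigma$. It starts above $c_2N$, and it tends to zero on $\{\varsigma=\infty\}$ by Proposition~\ref{prop:trap}. Hence
\[
\prob(\varsigma<\infty)\ge c_3N^{1-\kappa},
\]
with $c_3>0$ independent of $\eta$. By \eqref{eq:e2}, the part of this event on which $\vartheta\le\tau_\eta$ has probability at most
\[
CN^{1-\kappa}\eta^{-\kappa}\exp(-c\eta^{\theta-1}).
\]
We fix $\eta$ so small that this is at most $\frac13c_3N^{1-\kappa}$, and that Proposition~\ref{prop:tow} applies with radius $R+1$, $\varrho=\varepsilon+3$ and $C_0=C_*$. We then fix $K$ so large that the probability in \eqref{eq:e3} is at most $\frac13c_3N^{1-\kappa}$.

With probability at least $\frac13c_3N^{1-\kappa}$, we therefore have $\tau_\eta<\vartheta$ and
\[
\sum_{j\ne I}|Y^j_{\tau_\eta}|^\kappa\le C(1+K)N.
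\]
On this event, $\omega_{\tau_\eta}\le C_*\eta^\theta$, $|z_{\tau_\eta}|\le R+1$ and $|z_{\tau_\eta}-x_\infty|\le2$. We relabel the particles so that $I=1$, and apply Proposition~\ref{prop:tow} from time $\tau_\eta$. With conditional probability at least $p_0$, the swarm converges to a point at distance at least $\varepsilon+1$ from $x_\infty$. Since \eqref{eq:entry} has probability tending to one, we conclude that $\pi_N(\varepsilon)\ge\frac14p_0c_3N^{1-\kappa}$ for large $N$.
\end{proof}

\appendix
\section{Mean-field consensus near the minimizer}\label{app}
We combine a known entrance theorem with a convex energy. The idea of a convex trapping energy that does not depend on $\beta$ is due to Choi, Lee and Song \cite{CLS}, who use it for a regularized model with scalar noise.

The entrance theorem is that of Fornasier, Klock and Riedl: see \cite[Theorem 3.7]{FKR} for isotropic noise and \cite{FKRa} for anisotropic noise. Suppose that $2\lambda>k\sigma^2$, that $\rho_0$ has a finite fourth moment, and that $\supp\rho_0$ contains the minimizer $x_*$ of the continuous function $f$. Suppose also that $|x-x_*|\le C(f(x)-f_*)^\alpha$ on a ball centred at $x_*$, for some $\alpha>0$, and that $f-f_*$ is bounded away from zero outside that ball. Then, for every $\delta>0$ and all sufficiently large $\beta$, there is a time $t_0$ with $\E|\bX_{t_0}-x_*|^2\le\delta$.

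\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Condition \eqref{eq:noise} implies $k\sigma^2<\lambda$. To see this, test it on an eigenvector for the least eigenvalue of $H_*$ in the isotropic case, and on a coordinate vector in the anisotropic case. Thus $\kappa>1$, and the entrance theorem applies with $\alpha=1/2$. By Theorem~\ref{thm:main}, it suffices to prove that, for large $\beta$, \eqref{eq:H} holds with $|x_\infty-x_*|\le\varepsilon/2$.

We may assume that $x_*=0$ and $f_*=0$. Let $\phi$ be smooth, compactly supported and equal to $1$ on the unit ball, and define
\[
F(x)\coloneqq\tfrac12x^\top H_*x+\phi(x/\varrho)\bigl(f(x)-\tfrac12x^\top H_*x\bigr).
\]
As $\varrho\to0$, $\nabla^2F\to H_*$ uniformly. For a small fixed $\varrho$, the function $F$ is therefore convex and comparable to $|x|^2$. It\^o's formula, the Taylor expansion of $F(m_t)$ at $\bX_t$, and \eqref{eq:noise} then give
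\begin{equation}\label{eq:energy}
\tfrac{\de}{\de t}\E F(\bX_t)\le\lambda\bigl(F(m_t)-\E F(\bX_t)\bigr)-c\,\E|U_t|^2.
\end{equation}
We have $F=f$ on $\{|x|\le\varrho\}$. Choose $\gamma>0$ such that $f\ge\gamma$ and $F\ge\gamma$ outside this ball, and let $\beta\gamma>2\log2$.

Suppose that $\E F(\bX_t)\le\gamma/4$. Then $f(\bX_t)\le\gamma/2$ with probability at least $1/2$. Hence $Z\coloneqq\E w(\bX_t)>e^{-\beta\gamma}$, so that $F_0\coloneqq-\beta^{-1}\log Z<\gamma$. It follows that $(w-Z)(F-F_0)\le0$ everywhere. Taking expectations and using Jensen's inequality, we obtain
\[
F(m_t)\le Z^{-1}\E[w(\bX_t)F(\bX_t)]\le\E F(\bX_t).
\]

Now take $\delta$ small and $\beta$ large, so that $\E F(\bX_{t_0})\le C\delta<\gamma/4$ at some time $t_0$. Here $C$ does not depend on $\beta$. By \eqref{eq:energy}, $\E F(\bX_t)$ is nonincreasing for $t\ge t_0$. Hence $|m_t|^2+\E|\bX_t|^2\le C\delta$ for $t\ge t_0$, and $\int_{t_0}^\infty\E|U_t|^2\,\de t<\infty$. Since $\|\bY_t\|_q\le\|U_t\|_2$, the criterion of Lemma~\ref{lem:mf} is met at some time. Thus \eqref{eq:H} holds, and $|x_\infty|^2\le C\delta$.
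\end{proof}

\end{document}
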